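# Time-Varying Gaussian Process Bandits When Every Prior May Be Wrong: Tight Bounds on Undetected Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior elimination solves time-varying Bayesian optimisation problems when one of several candidate Gaussian process priors is correct, and it can warn the user once it has rejected them all. However, the absence of a warning guarantees nothing. We determine how far this can be repaired. Suppose an algorithm must have regret at most $R$ under every candidate, and on an arbitrary bounded function must raise a flag before its regret exceeds $S\ge R$. With $T$ rounds, $K$ available points per round, information gain $\gamma$, and any $R$ from the bound of PE-GP-UCB upwards, the minimax value of $S$ is, up to logarithmic factors,

$$R+T\,\inf_{j\in\{1,2,\dots\}}\ \max\left\{\frac{K^{1/j}\gamma}{R},\ \Big(\frac{K^2}{R}\Big)^{\frac1{4j-1}}\right\}.$$

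The index $j$ corresponds to a test of the $2j$-th moment of the prediction errors. Every $j$ is optimal in some regime, so the rate has infinitely many phase transitions. Our lower bound conceals rare good points inside the prior's own posterior uncertainty, and a new algorithm matches it. As a special case, keeping $\sqrt T$ regret under a two-point RBF prior forces undetected regret of order $T^{5/6}$.

## 1 INTRODUCTION

Bayesian regret bounds for Gaussian process (GP) bandits assume that the objective was drawn from a known prior (Srinivas et al., 2010; Bogunovic et al., 2016). Ziomek, Adachi and Osborne (2025) weakened this assumption. Their algorithm, PE-GP-UCB, receives $M$ candidate priors and discards those that predict badly. If one candidate is correct, its regret is $\tilde O(\sqrt{MT\gamma})$, even when the objective and the search space change over time. They also suggest stopping and alerting the user if no candidate survives.

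A user would want this alert to arrive before much has been lost, but it may never arrive. Take one candidate with zero kernel and mean $(0,-1/2)$ on two points, and let the true values be $(0,1)$. PE-GP-UCB queries only the first point and sees what its prior predicts. With high probability it finishes without an alert and with regret $T$.

Occasionally checking the average value of the other point fixes this example, but not the time-varying problem. A point can have exactly the predicted average while being optimal in many scattered rounds. If the prior is uncertain about that point, then its variance and many higher moments can also be exactly as predicted.

In this work, we find the best possible guarantee of the form "either the regret is small or a flag is raised". We place no restriction on how a bounded objective changes with time. We prove a lower bound for all algorithms, and match it by adding a randomised audit to prior elimination. The information gain turns out to have a second role: besides setting the regret under a correct prior, it determines how many moments a wrong prior can appear to get right.

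**Related Work on unknown priors** Sandberg and Haghir Chehreghani (2025) study Thompson sampling over a finite set of priors. Tavory and Cohen (2026) certify near-optimality after screening GP models by their prediction errors. Like Ziomek et al. (2025), both require a valid candidate. Bogunovic and Krause (2021) allow a static objective that is uniformly close to the model, and pay for the approximation error in every round. Cai and Scarlett (2024) prove lower bounds for time-varying kernel bandits under a variation budget. None of these results controls undetected regret on arbitrary time-varying functions, and we know of no earlier bounds on the trade-off studied here.

**Related Work on testing** Our two requirements follow the completeness and soundness conditions of testable learning (Rubinfeld and Vasilyan, 2023). Foster et al. (2019) test a bandit model by estimating a quadratic functional. The closest statistical problem is tolerant testing in the Gaussian sequence model (Ingster, 2001; Kania et al., 2025), where the norm is given and observations are neither chosen nor paid for. We borrow moment matching and unbiased trigonometric estimators from Lepski et al. (1999); see also Cai and Low (2011). Our audit probabilities are a form of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020).

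## 2 PROBLEM STATEMENT

Let $\mathcal X$ be finite, $T\ge2$, $2\le K\le|\mathcal X|$ and $f:\mathcal X\times[T]\to\mathbb R$. In round $t$, an adversary uses the past queries and observations to choose a nonempty set $\mathcal X_t\subseteq\mathcal X$ of at most $K$ points. The algorithm queries $x_t\in\mathcal X_t$ and observes $y_t=f(x_t,t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,1)$. It may randomise, and at any time it may *flag* and stop. We write $\tau\le T$ for the number of queries made, and

$$R_\tau=\sum_{t\le\tau}\Big(\max_{x\in\mathcal X_t}f(x,t)-f(x_t,t)\Big).$$

The algorithm is given a set $\mathcal U$ of $M$ GP priors, with means $|\mu^p|\le1$ and kernels $k^p\le1$. It also knows a bound $\gamma\in[1,T]$ on their maximum information gain (MIG):

$$\max_{p\in\mathcal U}\ \max_{x_1,\dots,x_T}\ \tfrac12\log\det\Big(I+\big[k^p((x_s,s),(x_t,t))\big]_{s,t\le T}\Big)\le\gamma .$$

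Fix $\delta\in(0,1/40]$ and put

$$\ell=\log\frac{10M|\mathcal X|T}{\delta},\qquad \beta=\sqrt{2\ell},\qquad B=3\beta,\qquad L=\log(KT).$$

The letters $c$ and $C$ denote positive universal constants.

**Definition 2.1.** An algorithm is

- *$R$-complete* if, for every $p\in\mathcal U$ and every adversary, when $f\sim p$ it does not flag and has $R_T\le R$ with probability at least $1-\delta$;
- *$S$-sound* if, for every $f$ with $|f|\le B$ and every adversary, $R_\tau\le S$ with probability at least $1-\delta$.

Thus $\infty$-completeness asks only that false alarms be rare. With probability at least $1-\delta$, a sample from any GP normalised as above satisfies $|f|\le B$, whether or not that GP is a candidate.

**Gaussian Process Model** We write $\mu_t^p(x)$ and $\sigma_t^p(x)$ for the posterior mean and standard deviation of $f(x,t)$, computed under $p$ from the first $t-1$ observations. These functions of the data are defined even when $p$ is wrong. The prediction error is $\eta_t^p(x)=f(x,t)-\mu_t^p(x)$.

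## 3 PRELIMINARIES

We first collect standard facts. Part (a) of the next Lemma is a union bound over Gaussian tails. Part (b) follows from $\sum_t\frac12\log(1+\sigma_t^p(x_t)^2)\le\gamma$.

**Lemma 3.1** (Srinivas et al., 2010, Lemmas 5.1, 5.3 and 5.4).

(a) If $f\sim p$, then outside an event of probability $4|\mathcal X|Te^{-\ell}$ we have $|f(x,t)|\le1+\beta$ and $|\eta_t^p(x)|\le\beta\sigma_t^p(x)$ for all $x,t$.

(b) For every $p\in\mathcal U$ and every sequence of queries, $\sum_t\sigma_t^p(x_t)^2\le3\gamma$.

**Lemma 3.2.** Each inequality below fails with probability at most $e^{-\ell}$.

(a) (Freedman, 1975.) If martingale differences satisfy $|X_t|\le a$ and their conditional variances sum to at most $v$, then $\max_n\sum_{t\le n}X_t\le\sqrt{2v\ell}+2a\ell/3$.

(b) If $Y_t\in[0,a]$ are adapted with conditional means $\bar Y_t$, then $\sum Y_t\le2\sum\bar Y_t+a\ell$ and $\sum\bar Y_t\le2\sum Y_t+2a\ell$.

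Part (b) is Markov's inequality for the exponential supermartingales given by $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.

We also need a bounded estimator of a high power of the prediction error. For an integer $j\ge1$, define

$$\phi(u)=\Big(4B\sin\frac{u}{2B}\Big)^{2j},\qquad \psi(z)=(2B)^{2j}\sum_{k=-j}^{j}(-1)^k\binom{2j}{j+k}e^{k^2/(2B^2)}\cos\frac{kz}{B}.$$

**Lemma 3.3.** Let $j\le B^2$ and $\epsilon\sim\mathcal N(0,1)$. Then $\mathbb E\,\psi(u+\epsilon)=\phi(u)$, both $|\psi|$ and $\phi$ are at most $(6B)^{2j}$, and $\phi(u)\le(2u)^{2j}$. If $|u|\le2B$, then also $\phi(u)\ge u^{2j}$.

The proof is in Supplementary Section A.

## 4 GP-UCB WITH PRIOR AUDITING

The optimal trade-off is described by

$$\Phi_j(R)=\max\left\{\frac{K^{1/j}\gamma}{R},\ \Big(\frac{K^2}{R}\Big)^{\frac1{4j-1}}\right\},\qquad \Phi(R)=\inf_{j\in\{1,2,\dots\}}\Phi_j(R).$$

If $\sqrt{T\gamma}\le R\le T$, then $\gamma\le R$, and letting $j\to\infty$ shows that $\Phi(R)\le1$.

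The intuition behind this expression is as follows. Suppose the prior says that most points are suboptimal by $g$. The budget $R$ pays for $n\approx R/g$ queries of these points, which may leave a posterior variance of $\sigma^2\approx\gamma/n$. Now suppose that in each round a random one of them is in fact the best, by a margin $g$. This contributes about $g^{2j}/K$ to the $2j$-th moment of the prediction error. Posterior uncertainty masks the contribution if it is below $\sigma^{2j}$, and noise masks it if it is below $n^{-1/2}$. One of these happens exactly when $g\le\Phi_j(R)$. To stay hidden, the function must pass at every order $j$.

Algorithm 1 keeps the optimistic rule of PE-GP-UCB and a one-sided form of its elimination test. It adds two kinds of random queries. *Audits* estimate the $2j$-th moment of the errors, and *probes* reduce the posterior variance where it could conceal a good point. Given $R$, let $j$ minimise $\Phi_j(R)$ over $j\le\lceil\log_2K\rceil$, so that $j\le B^2$, and set

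$$r=\frac R{4T},\qquad \lambda=2\beta K^{1/(2j)},\qquad \Delta=\max\Big\{r,\ (6B)^2\Big(\frac{K^2}{rT}\Big)^{\frac1{4j-1}}\Big\},$$

$$b=(6B)^{2j}\Delta^{2-2j},\qquad D=b\big(\sqrt{rT\ell/\Delta}+2\ell\big),\qquad \xi=3\lambda^2\gamma/K+D .$$

**Algorithm 1: Prior Auditing GP-UCB (PA-GP-UCB)**

Start with all priors active and $A^p=W^p=n^p=0$. For $t=1,\dots,T$:

1. Permanently remove each $p$ with $A^p>\beta\sqrt{n^p}$, $W^p>\xi$ or $\max_{\mathcal X_t}|\mu_t^p|>B$. Call the remaining set $\mathcal U_t$. If it is empty, flag and stop.
2. For $x\in\mathcal X_t$ and $p\in\mathcal U_t$, compute
$$U_t(x)=\max_{p\in\mathcal U_t}\big(\mu_t^p(x)+\beta\sigma_t^p(x)\big),\qquad g_t(x)=\max_{\mathcal X_t}U_t-U_t(x),\qquad G_t(x)=g_t(x)+\Delta,$$
$$H_t^p(x)=\max\{G_t(x),\lambda\sigma_t^p(x)\},\qquad \bar\sigma_t^2(x)=\frac1{|\mathcal U_t|}\sum_{p\in\mathcal U_t}\sigma_t^p(x)^2 .$$
Let $z_t$ maximise $\bar\sigma_t^2/G_t$ over $\mathcal X_t$.
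3. Choose the query $x_t$ by one of three exclusive options:
   - audit $x$, with probability $r/(2KG_t(x))$ for each $x\in\mathcal X_t$;
   - probe $z_t$, with probability $r/(2G_t(z_t))$;
   - otherwise, take a maximiser of $U_t$.
4. Let $p_t$ attain $U_t(x_t)$. Observe $y_t$. Add $1$ to $n^{p_t}$, and add $\mu_t^{p_t}(x_t)-\beta\sigma_t^{p_t}(x_t)-y_t$ to $A^{p_t}$.
5. If the query was an audit, then for every $p\in\mathcal U_t$ add to $W^p$ the quantity
$$\frac{G_t(x_t)}{H_t^p(x_t)^{2j-1}}\ \psi\big(y_t-\mu_t^p(x_t)\big).$$

The audit and probe probabilities sum to at most $r/\Delta\le1$. Let $R_0=40(\sqrt{\ell MT\gamma}+\ell^{3/2})$, which is the rate of PE-GP-UCB.

**Theorem 4.1 (Upper bound).** For $R_0\le R\le T$, PA-GP-UCB is $R$-complete and $C\ell^2(R+T\Phi(R))$-sound.

No algorithm improves on this by more than logarithmic factors, even with a single candidate.

**Theorem 4.2 (Lower bound).** Let $\sqrt{T\gamma}\le R\le T$ and $T\Phi(R)\ge CLR$. There are a prior with MIG at most $\gamma$, on at most $K(2T+1)^2$ points, and an adversary with the following property. For every $R$-complete algorithm there is a fixed function with $|f|\le1$ on which, with probability at least $4/5$, the algorithm never flags and

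$$R_T\ge c\,T\Phi(R)/L .$$

If $T\Phi(R)<CLR$, any $S\ge R$ already satisfies such a bound. The minimax value of $S\ge R$ is therefore $\tilde\Theta(R+T\Phi(R))$ for all $R\in[R_0,T]$.

If we care only about $S$, then no adversary is needed for the lower bound. Define

$$\Psi_j=K^{1/(2j)}\max\big\{\sqrt{\gamma/T},\ T^{-1/(4j)}\big\},\qquad \Psi=\inf_{j\in\{1,2,\dots\}}\Psi_j\le1 .$$

**Theorem 4.3 (Fixed search space).** There is always an $\infty$-complete algorithm that is $C\ell^2(R_0+T\Psi)$-sound. Conversely, there is a prior with MIG at most $\gamma$ on $K$ points, all available in every round, for which every $\infty$-complete and $S$-sound algorithm has $S\ge c\,T\Psi/\sqrt L$.

## 5 PROOF OF THE LOWER BOUNDS

We first construct a distribution that has an atom far in its tail but shares its first $2i+1$ moments with a Gaussian. The proof is in Supplementary Section B.

**Lemma 5.1.** Let $0<h\le1/4$. Suppose that either $i=s=0$, or $i\ge1$ is an integer and $s\le h\le sK^{1/(2i)}/9$. There is a symmetric probability measure $\nu_s$ that agrees with $\mathcal N(0,s^2)$ outside $[-h,h]$, has $\nu_s(\{h\})=1/(2K)$, and satisfies

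$$\mathrm{KL}\big(\nu_s*\mathcal N(0,1)\,\big\|\,\mathcal N(0,1+s^2)\big)\le2(4h)^{4i+4}/K^2 .$$

**The prior and the adversary** Fix $g>0$, $\sigma\ge0$, and integers $i\ge0$ and $1\le J\le T$. Let $N=K-1$. Split $[T]$ into $J$ consecutive blocks, each of length at most $2T/J$. Let $\mathcal V$ be the grid of spacing $g/T$ on $[-2g,0]$, and take

$$\mathcal X=\{0\}\cup\big([N]\times\mathcal V\times\{0,\dots,T\}\big).$$

We call $0$ the *safe point*, and $(a,v,n)$ a copy of *arm* $a$. Under the prior, the safe point has value $0$. All copies of arm $a$ have value $\theta_{a,k}$ throughout block $k$, where the $\theta_{a,k}\sim\mathcal N(-g,\sigma^2)$ are independent. Querying one such variable $n$ times yields information $\frac12\log(1+n\sigma^2)$. For $\sigma\le1$, the MIG is therefore at most

$$\tfrac12\min\{T\sigma^2,\ NJL\}.\tag{1}$$

Let $n_t(a)$ count the earlier queries of arm $a$ in the current block. Let $m_t(a)$ be its posterior mean under this prior, and let $v_t(a)$ be a nearest point of $\mathcal V$ to $m_t(a)$. The posterior variance after $n$ queries is $s_n^2=\sigma^2/(1+n\sigma^2)$. We call the arm *fresh* if $n_t(a)\sigma^2\le1$, in which case this variance is at least $\sigma^2/2$.

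The adversary offers the safe point and the $N$ points $(a,v_t(a),n_t(a))$. If $J=T$, these are always the points $(a,-g,0)$, so the other copies can be deleted and the search space is fixed.

**Proposition 5.2.** Let $C_1=10^5$, $R\ge1$ and $g\le1/16$. Suppose that

1. $Tg\ge C_1R$;
2. $g^2\ge C_1L\sigma^2$;
3. either $i=\sigma=0$, or $i\ge1$ and $C_1g^2\le\sigma^2K^{1/i}$;
4. $C_1R\sigma^2\le NJg$;
5. $C_1R(16g)^{4i+3}\le K^2$.

Suppose that, under the prior, an algorithm does not flag and has $R_T\le R$ with probability at least $0.9$. Then on some fixed $f$ with $|f|\le6g$, it does not flag and has $R_T\ge gT/18$ with probability at least $4/5$.

We prove this in the next four steps.

**The alternative** Put $h=4g$. By conditions 2 and 3, Lemma 5.1 applies to $s=s_n$ whenever $n\sigma^2\le1$. Before the interaction, draw independent variables $Z_{a,n,t}$ with law $\nu_{s_n}$ if $n\sigma^2\le1$, and law $\mathcal N(0,s_n^2)$ otherwise. Define

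$$F(0,t)=0,\qquad F((a,v,n),t)=v+Z_{a,n,t}.$$

Write $\mathbb P$ for probability under the prior, and $\mathbb Q$ for probability when $f=F$. The adversary applies the same rule to the observations in both cases.

**Behaviour under the prior** Put $n_0=2R/g$, which is at most $T/4$. Let $E$ be the event that the algorithm never flags, makes at most $n_0$ queries of arms, and has $m_t(a)\in[-2g,0]$ for all $t,a$.

By condition 2 and Gaussian tail bounds, with $\mathbb P$-probability at least $1-4KTe^{-C_1L/8}\ge0.99$, every $\theta_{a,k}$ is within $g/2$ of $-g$ and every posterior mean is within $g/2$ of the value it estimates. Each query of an arm then costs at least $g/2$, so $R_T\le R$ permits at most $n_0$ of them. Hence $\mathbb P(E)\ge0.89$.

**Indistinguishability** Halt the interaction as soon as $E$ is violated, without returning a further observation. The halted transcript determines $E$ and contains at most $n_0$ observations of arms.

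Observations of the safe point have the same law under $\mathbb P$ and $\mathbb Q$. Consider a query of $(a,v,n)$ in round $t$, and write $m=m_t(a)$. Given the past, the observation has law $\mathcal N(m,1+s_n^2)$ under $\mathbb P$. Under $\mathbb Q$ it has the law $Q$ of $v+Z_{a,n,t}+\epsilon_t$, because the variables $Z_{\cdot,\cdot,t}$ are independent of the past. Since $Q$ has mean $v$,

$$\mathrm{KL}\big(Q\,\|\,\mathcal N(m,1+s_n^2)\big)=\mathrm{KL}\big(Q\,\|\,\mathcal N(v,1+s_n^2)\big)+\frac{(v-m)^2}{2(1+s_n^2)}\le\frac{2(16g)^{4i+4}}{K^2}+\frac{g^2}{T^2}.$$

By the chain rule and conditions 1 and 5, the divergence between the halted transcripts is at most

$$\frac{64R(16g)^{4i+3}}{K^2}+\frac1T\le\frac{65}{C_1}.$$

Pinsker's inequality gives $\mathbb Q(E)\ge0.87$.

**Bound on cumulative regret** Call a round *exposed* if the safe point is queried and at least $N/2$ arms are fresh. On $E$, at most $n_0\sigma^2\le2NJ/C_1$ arm–block pairs cease to be fresh. So at most $4J/C_1$ blocks ever have fewer than $N/2$ fresh arms, and these blocks contain at most $8T/C_1\le T/4$ rounds. As $n_0\le T/4$, at least $T/2$ rounds are exposed on $E$.

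Let $Y_t$ indicate that round $t$ is exposed and some fresh arm has $Z_{a,n_t(a),t}=h$. Such a round has regret at least $h-2g=2g$. Given all earlier rounds and the choice of $x_t$, an exposed round has $Y_t=1$ with probability at least

$$1-\big(1-\tfrac1{2K}\big)^{N/2}\ge1-e^{-1/8}>\tfrac19 .$$

The sum of the conditionally centred $Y_t$ has variance at most $T/4$. By Chebyshev's inequality, it is below $-T/36$ with probability at most $324/T\le0.01$. Outside this event, $E$ implies $\sum_tY_t\ge T/36$, and so $R_T\ge gT/18$.

Finally, condition 2 and a union bound show that all $|Z_{a,n,t}|\le h$ with probability at least $0.99$, and then $|F|\le6g$. Thus, with $\mathbb Q$-probability at least $0.85$, there is no flag, $R_T\ge gT/18$ and $|F|\le6g$. Averaging over $F$ yields the required fixed function. ∎

**Proof of Theorem 4.2** Write $\Phi=\Phi(R)$, $c_0=1/(2C_1^2)$ and $g=c_0\Phi/L$. Condition 1 is the hypothesis of the theorem with $C=C_1/c_0$. Let $i\ge0$ be the smallest integer such that

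$$(K^2/R)^{1/(4i+3)}\ge\Phi/L .$$

It exists because the left side tends to $1$ and $\Phi/L<1$. Condition 5 follows, since $C_1(16c_0)^3\le1$. If $i=0$, take $\sigma=0$ and $J=T$, and the other conditions hold trivially.

Suppose $i\ge1$. By minimality, the second term of $\Phi_i(R)$ is below $\Phi$, so the first satisfies $K^{1/i}\gamma/R\ge\Phi$. Minimality also gives

$$K^2/R<(\Phi/L)^3\le\Phi/L\le K\gamma/(RL),$$

so $\gamma>KL$. Take

$$J=\Big\lfloor\frac{\gamma}{NL}\Big\rfloor\in[1,T],\qquad \sigma^2=\frac{g\gamma}{2C_1LR}.$$

Then $\gamma/(2L)\le NJ\le\gamma/L$, which gives condition 4. Condition 2 holds because $\gamma/R\le R/T\le g$. Condition 3 holds because $\sigma^2K^{1/i}\ge g\Phi/(2C_1L)=C_1g^2$. By (1), the MIG is at most $\gamma$. In both cases, Proposition 5.2 proves the theorem. ∎

**Proof of the lower bound in Theorem 4.3** Under a candidate prior, an $\infty$-complete and $S$-sound algorithm does not flag and has $R_T\le S$ with probability at least $1-3\delta\ge0.9$.

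First suppose that $\Psi\le(C_1/c_0)\sqrt{L\gamma/T}$. Let all values $f(x,t)$ be independent $\mathcal N(0,\gamma/T)$. Let $x_t'$ be the first point different from $x_t$, extending the queries arbitrarily after a flag. The variables $X_t=(f(x_t',t)-f(x_t,t))_+$ are i.i.d., with mean $\sqrt{\gamma/(\pi T)}$ and second moment $\gamma/T$. By the Paley–Zygmund inequality, $\sum_tX_t\ge\sqrt{T\gamma}/8$ with probability at least $9/(16\pi)>3\delta$. Hence $S\ge\sqrt{T\gamma}/8\ge cT\Psi/\sqrt L$.

Otherwise, take $J=T$, $g=c_0\Psi$ and $R=Tg/C_1\ge1$. Let $i\ge0$ be the smallest integer with $(K^2/T)^{1/(4i+4)}\ge\Psi/2$. Condition 1 holds with equality. Condition 5 holds because its left side is at most $T(16g)^{4i+4}\le K^2$.

If $i=0$, take $\sigma=0$. If $i\ge1$, take $\sigma^2=\gamma/T$. Minimality and $\Psi_i\ge\Psi$ then give $\sigma K^{1/(2i)}\ge\Psi$, which implies condition 3. The case assumption gives condition 2, and $\sigma\le1$ gives condition 4. By (1), the MIG is at most $\gamma$.

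If $S\le R$, Proposition 5.2 produces a function with unflagged regret at least $gT/18>S$, contradicting soundness. Therefore $S>R=c_0T\Psi/C_1$. ∎

## 6 PROOF OF THE REGRET BOUND

We now prove Theorem 4.1. The next Lemma is the counting argument behind randomised halving, and is proved in Supplementary Section C. It is the reason why $M$ affects the audit only logarithmically.

**Lemma 6.1.** Suppose $a_t^p\ge0$ and $\sum_{t:\,p\in\mathcal U_t}a_t^p\le a$ for every $p$. Then $\sum_{t\le\tau}|\mathcal U_t|^{-1}\sum_{p\in\mathcal U_t}a_t^p\le a\ell$.

**Concentration** Condition on $f$, and set all increments after a flag to zero. Subscripts on $A^p$, $W^p$ and $n^p$ denote their values after that round. Define $\overline W_t^p$ like $W_t^p$, with $\phi(\eta_s^p(x_s))$ in place of $\psi(y_s-\mu_s^p(x_s))$. By Lemma 3.3, both processes have the compensator

$$V_t^p=\frac r{2K}\sum_{s\le t:\,p\in\mathcal U_s}\ \sum_{x\in\mathcal X_s}\frac{\phi(\eta_s^p(x))}{H_s^p(x)^{2j-1}}.$$

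Their increments are at most $b$ in absolute value. They vanish unless the round is an audit, which has conditional probability at most $r/(2\Delta)$. Lemma 3.2(a), with $a=2b$ and $v=b^2rT/(2\Delta)$, gives

$$W_t^p\le\overline W_t^p+D\quad\text{and}\quad V_t^p\le W_t^p+D\qquad\text{for all }p,t.\tag{2}$$

The prior $p_t$ is chosen before $\epsilon_t$ is drawn, so the noises assigned to each prior form an initial segment of an i.i.d. Gaussian sequence. Gaussian tail bounds give

$$\Big|\sum_{s\le t:\,p_s=p}\epsilon_s\Big|\le\beta\sqrt{n_t^p}\qquad\text{for all }p,t.\tag{3}$$

Next, $g_t(x_t)\in[0,3B]$ has conditional mean at most $r$. The variable $\bar\sigma_t^2(x_t)\in[0,1]$ has conditional mean at least $r\bar\sigma_t^2(z_t)/(2G_t(z_t))$, and its sum is at most $3\gamma\ell$ by Lemmas 3.1(b) and 6.1. Lemma 3.2(b) therefore gives

$$\sum_{t\le\tau}g_t(x_t)\le\frac R2+3B\ell,\qquad \sum_{t\le\tau}\frac{\bar\sigma_t^2(z_t)}{G_t(z_t)}\le\frac{16\gamma\ell}{r}.\tag{4}$$

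The total failure probability of (2)–(4), together with Lemma 3.1(a) when a candidate is correct, is at most $(2M+2MT+2+4|\mathcal X|T)e^{-\ell}\le\delta$. We assume these statements from now on.

**Bound on visible regret** We split the regret of round $t$ into a visible part, $\max_{\mathcal X_t}U_t-f(x_t,t)$, and a hidden part,

$$\kappa_t=\max_{\mathcal X_t}f(\cdot,t)-\max_{\mathcal X_t}U_t .$$

The visible part equals

$$g_t(x_t)+2\beta\sigma_t^{p_t}(x_t)+\big[\mu_t^{p_t}(x_t)-\beta\sigma_t^{p_t}(x_t)-f(x_t,t)\big].$$

Suppose $|f|\le B$. We treat the last two terms as Ziomek et al. (2025) do. Lemma 3.1(b) and Cauchy–Schwarz give $\sum_t\sigma_t^{p_t}(x_t)\le\sqrt{3MT\gamma}$. When a prior $p$ is selected for the last time, it has just passed the test on $A^p$. By (3), the brackets from its earlier selections sum to at most $2\beta\sqrt{n_\tau^p}$, and its last bracket is at most $2B$. At most $\min\{M,T\}\le\sqrt{MT}$ priors are ever selected. With (4), the visible parts sum to at most

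$$\frac R2+3B\ell+2\beta\sqrt{3MT\gamma}+(2\beta+2B)\sqrt{MT}\le\frac{R+R_0}2\le R.\tag{5}$$

**Preservation of a correct prior** Let $f\sim p$ with $p\in\mathcal U$. By Lemma 3.1(a), both $|f|$ and $|\mu_t^p|$ are at most $1+2\beta\le B$. Each increment of $A^p$ is at most $-\epsilon_t$, so $A_t^p\le\beta\sqrt{n_t^p}$ by (3).

Write $\sigma=\sigma_t^p(x_t)$. An increment of $\overline W^p$ is zero if $\sigma=0$, and is otherwise at most

$$(\lambda\sigma)^{2-2j}(2\beta\sigma)^{2j}=\lambda^2\sigma^2/K .$$

Lemma 3.1(b) and (2) give $W_t^p\le\xi$. Hence $p$ is never removed, no flag is raised, and $\kappa_t\le0$ in every round. By (5), the algorithm is $R$-complete.

**Bound on hidden regret** Now let $f$ be any function with $|f|\le B$. Let $x$ be optimal in round $t$, and let $p\in\mathcal U_t$. Abbreviate $\eta_t^p(x)$, $\sigma_t^p(x)$, $G_t(x)$ and $H_t^p(x)$ to $\eta$, $\sigma$, $G$ and $H$. Since $U_t(x)\ge\mu_t^p(x)$,

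$$\kappa_t-\Delta\le\eta-G=(\eta-H)+(\lambda\sigma-G)_+\le\frac{\phi(\eta)}{H^{2j-1}}+\frac{\lambda^2\sigma^2}{4G}.\tag{6}$$

For the first term, $\eta>H$ implies $\eta\le\eta^{2j}/H^{2j-1}$, and Lemma 3.3 applies because $|\eta|\le2B$. The second term is bounded by the AM–GM inequality. Audits will control the first term of (6), and probes the second.

Each prior passes the test on $W^p$ at the start of its last active round, so $W_\tau^p\le\xi+b$. By (2), $V_\tau^p\le3\lambda^2\gamma/K+3D$. We average (6) over $p\in\mathcal U_t$ and sum over $t$. Applying Lemma 6.1 to the first term, and the definition of $z_t$ and (4) to the second, we get

$$\sum_{t\le\tau}\kappa_t\le T\Delta+\frac{2K\ell}r\Big(\frac{3\lambda^2\gamma}K+3D\Big)+\frac{4\lambda^2\gamma\ell}r=T\Delta+\frac{10\ell\lambda^2\gamma}r+\frac{6\ell KD}r.$$

**Expressing the bound in terms of $\Phi$** Suppose $\Delta\le1$. As $rT\ge\ell$, we have $D\le3b\sqrt{rT\ell/\Delta}$. The definition of $\Delta$ gives $Kb\le\sqrt{rT}\,\Delta^{3/2}/(6B)$. Together these yield $6\ell KD/r\le\ell T\Delta$. Adding (5),

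$$R_\tau\le R+4\ell T\Delta+10\ell\lambda^2\gamma/r\le C\ell^2\big(R+T\Phi_j(R)\big).$$

If $\Delta>1$, the same display holds because $R_\tau\le2BT\le4\ell T$.

If $K^2\le R$, the second term of $\Phi_j$ is nondecreasing in $j$, and $K^{1/j}\le2$ at $j=\lceil\log_2K\rceil$. The chosen index therefore has $\Phi_j(R)\le2\Phi(R)$. If $K^2>R$, then $\Phi(R)=1$ and the bound $2BT$ suffices. This proves Theorem 4.1. ∎

**Upper bound in Theorem 4.3** If $R_0>T$, any algorithm that never flags will do. Otherwise, take $R=\max\{R_0,T\Psi\}$ and any $j$ with $\Psi_j\le2\Psi$. Then

$$\Phi(R)\le\max\Big\{\Psi_j^2/\Psi,\ \big(\Psi_j^{4j}/\Psi\big)^{1/(4j-1)}\Big\}\le4\Psi,$$

and Theorem 4.1 applies. ∎

## 7 DISCUSSION

**Every even moment is needed** Fix $j$, and let $\gamma=T^{1-1/(2j)}$ and $K\approx T^a$ with $0<a<1/2$. For large $T$, this $j$ is the unique minimiser in $\Psi$, so no term of the infimum can be dropped. For example, let $K=T^{1/4}$ and $\gamma=T^{3/4}$. The second-moment term gives only the trivial bound $T$. The optimal undetected regret is $\tilde\Theta(T^{15/16})$, and it is attained with fourth moments.

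**The price of keeping the rate of PE-GP-UCB** For bounded $K$ and $M$, taking $R=R_0$ gives

$$S=\tilde\Theta\big(\sqrt{T\gamma}+T^{5/6}\gamma^{-1/6}\big).$$

Up to logarithms, the bound of Ziomek et al. (2025) can thus be made sound at no cost exactly when $\gamma$ is at least $\sqrt T$. For larger $K$, consider their RBF kernel with forgetting rate $\varepsilon$, for which $\gamma=\tilde O(\max\{1,T\varepsilon^{1/3}\})$. For any fixed $j$ and $T\ge K^2\varepsilon^{-2j/3}$, Theorem 4.1 keeps their rate $\tilde O(\sqrt M\,T\varepsilon^{1/6})$ and gives $S=\tilde O((\sqrt M+K^{1/j})T\varepsilon^{1/6})$.

**Standard priors are affected** Let $1\le R\le cT^{3/4}$. Take the static, zero-mean, unit-variance RBF prior on two points. Place them so that the difference of their values has standard deviation $w=c'R^{-1/3}$, for a small constant $c'$. With probability at least $0.9$, the sample has $|f|\le3$ and a gap in $[w/10,3w]$. On one such sample, an $R$-complete algorithm succeeds with probability at least $0.9$. After subtracting its larger value from all observations, Proposition 5.2 applies with $K=2$, $J=T$ and $i=\sigma=0$. It gives a function with $|f|\le4$ and undetected regret $\Omega(TR^{-1/3})$. At $R=\tilde O(\sqrt T)$, this is $\tilde\Omega(T^{5/6})$.

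The hierarchy of moments persists on compact domains. The following Corollary is proved in Supplementary Section D.

**Corollary 7.1.** Fix $d$, $M$, $\delta$ and $\alpha\in[0,1)$, and let $\gamma=T^\alpha$. Let the search space be a fixed compact subset of $[0,1]^d$. Require soundness for the functions with $|f|\le1$ that are, at each time, 1-Lipschitz in the maximum norm. In the worst case over domains and priors, the least $S$ attainable by an $\infty$-complete algorithm is $\tilde\Theta(T^{1-\omega})$, where

$$\omega=\max_{j\in\{1,2,\dots\}}\ \min\Big\{\frac{j(1-\alpha)}{2j+d},\ \frac1{4j+2d}\Big\}.$$

## 8 CONCLUSIONS

We determined, up to logarithmic factors, how much regret can go unnoticed when every candidate prior of a time-varying GP bandit may be wrong. One limitation is that the audit uses the exact Gaussian law of the noise and a known horizon. Another is that the higher-moment cases of Theorem 4.2 use a search space that reacts to the observations. On a fixed search space, we settle the regime $\Phi(R)=(K^2/R)^{1/3}$ and the optimum over all budgets. Whether the rest of the trade-off improves there remains open.

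# Supplementary Materials

## A Proof of Lemma 3.3

The binomial theorem gives

$$(2\sin z)^{2j}=\sum_{k=-j}^j(-1)^k\binom{2j}{j+k}\cos(2kz).$$

Moreover, $\mathbb E\cos(k(u+\epsilon)/B)=e^{-k^2/(2B^2)}\cos(ku/B)$. Taking $z=u/(2B)$ proves unbiasedness.

The binomial coefficients sum to $4^j$ and $j\le B^2$, so $|\psi|\le(4B)^{2j}e^{j/2}\le(6B)^{2j}$. The claims about $\phi$ follow from $|\sin z|\le\min\{1,|z|\}$, and from $|\sin z|\ge|z|/2$ on $[-1,1]$. ∎

## B Proof of Lemma 5.1

We take

$$\nu_s=\mathcal N(0,s^2)+\rho/K,\qquad \rho=\tfrac12(\delta_h+\delta_{-h})-\zeta,$$

where $\zeta$ is a symmetric signed measure on $[-s,s]$, chosen so that the moments of $\rho$ of orders $0,\dots,2i+1$ vanish. For $i=s=0$, we take $\zeta=\delta_0$.

For $i\ge1$, put $u=h/s\ge1$. Let $P_n$ be the Legendre polynomials, and define

$$q(z)=\sum_{k=0}^i\frac{4k+1}2P_{2k}(u)P_{2k}(z),\qquad z\in[-1,1].$$

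Let $\zeta$ be the image of $q(z)\,dz$ under $z\mapsto sz$. By orthogonality, integrating an even polynomial of degree at most $2i$ against $q$ evaluates it at $u$. Together with symmetry, this makes the required moments vanish.

We have $|P_n|\le1$ on $[-1,1]$, and Laplace's integral formula gives $|P_n(u)|\le(2u)^n$. Hence

$$|q|\le\tfrac12(i+1)(2i+1)(2u)^{2i}\le(4u)^{2i}\le(4/9)^{2i}K<K/5 .$$

The standard normal density $\varphi$ exceeds $1/5$ on $[-1,1]$, so $\nu_s$ is nonnegative. In both cases it has total mass one, the stated atom, and Gaussian tails outside $[-h,h]$.

Let $m_n=\int z^n\,d\rho$. For $i\ge1$ and $n\ge2i+2$,

$$|m_n|\le h^n+\frac{2s^n(4u)^{2i}}{n+1}\le(4h)^n,$$

and the final bound also holds for $i=0$. Using $\int\varphi(y-z)\varphi(y-z')/\varphi(y)\,dy=e^{zz'}$ and $4h\le1$, we obtain

$$\int\frac{(\rho*\varphi)^2}{\varphi}=\iint e^{zz'}\,d\rho(z)\,d\rho(z')=\sum_{n\ge2i+2}\frac{m_n^2}{n!}\le(4h)^{4i+4}.$$

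The density of $\mathcal N(0,1+s^2)$ is at least $\varphi/2$. The $\chi^2$ divergence of $\nu_s*\mathcal N(0,1)$ from this Gaussian is therefore at most $2(4h)^{4i+4}/K^2$. Since $\mathrm{KL}\le\chi^2$, the Lemma follows. ∎

## C Proof of Lemma 6.1

Order the priors by decreasing number of active rounds. The sets $\mathcal U_t$ are nested, so $|\mathcal U_t|\ge k$ whenever the $k$-th prior is active. That prior contributes at most $a/k$ to the sum, and $\sum_{k\le M}1/k\le1+\log M\le\ell$. ∎

## D Proof of Corollary 7.1

Note that $0<\omega<(1-\alpha)/2$. Let $\omega_j$ be the $j$-th term in the definition of $\omega$. If $K=T^{\omega d}$, then

$$\log_T\Psi_j=\frac{\omega d-\omega_j(2j+d)}{2j}\ge-\omega,$$

with equality at a maximising $j$. Taking instead $K=\lfloor T^\omega\rfloor^d$, for large $T$, gives $2^{-d/2}T^{-\omega}\le\Psi\le T^{-\omega}$.

For the upper bound, divide the cube into $K$ equal cubes, and keep one point of the domain from each cube that meets it. Restricting to these points costs at most $2T^{-\omega}$ per round. Theorem 4.3 then gives $S=\tilde O(\sqrt{T\gamma}+T^{1-\omega})=\tilde O(T^{1-\omega})$.

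For the lower bound, let the domain be the $K$ centres of these cubes, which are at least $T^{-\omega}$ apart. Since $\omega<(1-\alpha)/2$, the second case in the lower-bound proof of Theorem 4.3 applies for large $T$, with $g=c_0\Psi$. That argument uses soundness only on the hard function and on samples from the prior. The former satisfies $|f|\le6g$, and the latter do so with probability at least $0.99$. Such functions are 1-Lipschitz on this domain, because $12g\le T^{-\omega}$. As $1-2\delta-0.01\ge0.9$, the argument goes through and gives $S\ge cT\Psi=\Omega(T^{1-\omega})$. ∎
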